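\documentclass[a4paper,10pt]{amsart}
\usepackage[T1]{fontenc}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{ass}[thm]{Assumption}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}

\DeclareMathOperator{\dive}{div}
\DeclareMathOperator{\re}{Re}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\cL}{\mathcal L}
\newcommand{\Hinf}{H_\infty}
\newcommand{\Am}{\hat{\mathcal A}_-(0)}
\newcommand{\MA}{\mathcal M\hat{\mathcal A}_-(0)}
\newcommand{\Czp}{\mathbb C_0^+}
\newcommand{\dv}{\delta_v}
\newcommand{\dA}{\delta_A}
\newcommand{\dM}{\delta_M}
\newcommand{\dN}{\delta_N}

\title[Coprime Factor Perturbations of Oseen Systems]{A Short Proof of the
Convergence of Coprime Factors for Stabilizable and Uniformly Detectable
Oseen Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

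\begin{abstract}
A controller for an incompressible flow is usually designed from a
linearization about an inexact steady state. Heiland's theorem says that, if one
output injection stabilizes all nearby Oseen systems uniformly, then the
resulting error in the factors of the transfer function vanishes in the
$\Hinf$-norm together with the error in the steady state. We derive this from
the resolvent identity and the density of the domain of the generator. Neither
analyticity of the semigroup nor regularity of solutions is needed. If the
nominal system is stabilizable, the factors are coprime for all sufficiently
small errors.
\end{abstract}

\maketitle

\section{Introduction}

Robust controllers tolerate model errors that are small when measured in the
coprime factors of the transfer function; see \cite{McFG90} for finite and
\cite{CurZ95} for infinite dimensions. In flow control, one such error comes
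from the steady state about which the Navier-Stokes equations are linearized.
It changes the convection terms and, thus, is an unbounded perturbation of the
system operator.

Heiland \cite[Thm.~6.6]{Hei19} treated this error for the two-dimensional
\emph{Oseen} system with \emph{Robin}-type boundary control. His result is that,
under uniform detectability, the perturbed factors converge in $\Hinf$ as the
linearization point converges in $H^{3/2+\varepsilon_0}$. Here we give a simpler
proof. We recall the system (Section~\ref{sec-setup}) and the classical formulas
for its factors (Section~\ref{sec-cpf}), and then obtain the convergence from a
single inequality (Section~\ref{sec-main}). For coprimeness, but not for
convergence, the nominal system is taken to be stabilizable, as it is in
\cite[Rem.~6.5]{Hei19}.

Linearization errors were interpreted as coprime factor perturbations in
\cite{BenH16}, and the convergence result motivates the numerical designs in
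\cite{BenHW22}. The argument in \cite{Hei19} realizes the error as a cascade of
two evolution equations. It uses Korn's inequality to get an analytic semigroup,
maximal regularity on $(0,\infty)$ to bound the cascade, and a theorem of Weiss
\cite{Wei91} to return to the frequency domain.

As for general systems, the closest earlier work is that of Morris \cite{Mor90}
on Galerkin approximations. There, coprime factors converge because the
semigroups converge strongly and are uniformly stabilized. We borrow the
principle that strong convergence suffices if there are finitely many inputs.
The device of inserting a fixed resolvent and arguing by density is familiar
from the proof of the Trotter-Kato theorem \cite[Sec.~3.4]{Paz83}.

Our contribution is to apply this device directly to the factors, where it gives
a bound that does not depend on the frequency. None of the above tools of
\cite{Hei19} is then needed, and neither is convergence of semigroups. Beyond
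the hypothesis of the theorem, all that is used about the Oseen operator is that
its domain consists of $H^1$ functions.

\section{Problem Setup}\label{sec-setup}

\subsection{The Oseen System}
We use the model of \cite{Hei19}. Let $\Omega\subset\mathbb R^2$ be a bounded
Lipschitz domain, such as the channel with a cylinder. Its boundary consists of
the inflow $\Gamma_{\rm in}$, the walls $\Gamma_w$, the outflow, and two control
parts $\Gamma_1,\Gamma_2$. The spaces
\begin{align*}
V^0&:=\{z\in L^2(\Omega;\mathbb C^2):\dive z=0,\
 z\cdot n=0\text{ on }\Gamma_w\cup\Gamma_{\rm in}\},\\
V^1&:=\{z\in H^1(\Omega;\mathbb C^2):\dive z=0,\
 z=0\text{ on }\Gamma_w\cup\Gamma_{\rm in}\}
\end{align*}
are complexified so that resolvents make sense. The embedding
$V^1\hookrightarrow V^0$ is continuous and dense. We write $(\cdot,\cdot)$ and
$\norm{\cdot}$ for the inner product and norm of $L^2$, also $\norm\cdot$ for
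the operator norm on $V^0$, and $\Pi$ for the orthogonal projector of $L^2$ onto
$V^0$.

Throughout, the steady state $v_\infty$ and its error $\dv$ belong to
\[
W:=H^{3/2+\varepsilon_0}(\Omega;\mathbb R^2),\qquad \varepsilon_0>0.
\]
For the viscosity $\nu>0$ and the Robin parameter $\gamma>0$, let
\begin{align*}
a_\gamma(v,w)&:=\nu\int_\Omega(\nabla v+\nabla v^{\mathsf T}):
 (\nabla\bar w+\nabla\bar w^{\mathsf T})\,dx
 +\frac1\gamma\int_{\Gamma_1\cup\Gamma_2}v\cdot\bar w\,ds,\\
K(z)v&:=\Pi\bigl[(z\cdot\nabla)v+(v\cdot\nabla)z\bigr],
 \qquad z\in W,\quad v,w\in V^1;
\end{align*}
Lemma~\ref{lem-K} shows that the bracket is in $L^2$. The Oseen operator $A$ is
given by
\begin{equation}\label{eq-A}
(-Av,w)=a_\gamma(v,w)+(K(v_\infty)v,w)\quad\text{for all }w\in V^1,
\end{equation}
where $D(A)$ consists of the $v\in V^1$ for which such an element $Av\in V^0$
exists. The \emph{Oseen system} \cite[Eq.~(10)]{Hei19} is
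\begin{equation}\label{eq-sys}
\dot v=Av+Bu,\quad y=Cv,\qquad
B\in\cL(\mathbb C^2,V^0),\quad C\in\cL(V^0,\mathbb C^k).
\end{equation}
There, $B$ is the bounded operator that models the Robin control. Its particular
form plays no role, so we admit any bounded $B$ and $C$.

\subsection{Notation and Basic Definitions}
Let $\Czp=\{s:\re s>0\}$ and $\norm H_{\Hinf}=\sup_{s\in\Czp}|H(s)|$, with
$|\cdot|$ the spectral norm. The transfer function of $(A,B,C)$ is
$G(s)=C(sI-A)^{-1}B$. We call an operator \emph{stable} if it generates an
exponentially stable $C_0$-semigroup, and $(A,B)$ \emph{stabilizable} if $A+BF$
is stable for some bounded $F$.

By $\Am$ we denote the Callier-Desoer algebra of stable transfer functions, and
by $\MA$ the matrices over it. We need the following facts from
\cite[Sec.~7.1]{CurZ95}. The algebra contains the constants and the Laplace
transforms of exponentially decaying continuous functions. Its elements are
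bounded and continuous on $\overline{\Czp}$, and those that are bounded away
from zero there are invertible in $\Am$. Hence, by Cramer's rule,
\begin{equation}\label{eq-inv}
U\in\MA,\quad \norm{U-I}_{\Hinf}<1\quad\Longrightarrow\quad U^{-1}\in\MA.
\end{equation}
Two matrices $N,M\in\MA$ are (left) \emph{coprime} if $MX+NY=I$ for some
$X,Y\in\MA$.

\section{Transfer functions and coprime factorizations}\label{sec-cpf}

The following formulas go back to \cite{NetJB84}; see
\cite[Thm.~7.3.8]{CurZ95} for infinite dimensions. They hold for any system with
bounded $B$ and $C$, and we verify them for completeness.

\begin{lem}\label{lem-cpf}
Let $L\in\cL(\mathbb C^k,V^0)$ be such that $A+LC$ is stable, and put
\begin{equation}\label{eq-factors}
R(s)=(sI-A-LC)^{-1},\qquad N=CRB,\qquad M=I+CRL.
\end{equation}
Then $N,M\in\MA$, and $G(s)=M(s)^{-1}N(s)$ for all $s\in\Czp$ in the resolvent
set of $A$. If $(A,B)$ is stabilizable, then $N$ and $M$ are coprime.
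\end{lem}

\begin{proof}
Both $N$ and $M-I$ are Laplace transforms of exponentially decaying continuous
functions. For a bounded $F$, put $T=(sI-A-BF)^{-1}$ at those $s\in\Czp$ where
it exists. Applying $C$ to $R-T=R(LC-BF)T$, and then multiplying by $L$ from the
right, gives
\[
MCT-NFT=CR\qquad\text{and}\qquad M(I-CTL)+N(FTL)=I.
\]
For $F=0$, the first identity yields $MG=N$ and the second shows that $M(s)$ is
invertible. For a stabilizing $F$, the second one shows coprimeness.
\end{proof}

\section{Perturbed linearization and convergence of the factors}\label{sec-main}

Replacing $v_\infty$ by $v_\infty+\dv$ in \eqref{eq-A} turns $A$ into $A+\dA$,
with $\dA:=-K(\dv)$ and the same domain $D(A)$. (The opposite sign is used in
\cite{Hei19}, which amounts to replacing $\dv$ by $-\dv$.) The following bound,
cp.\ \cite[Lem.~6.1]{Hei19}, is just H\"older's inequality.

\begin{lem}\label{lem-K}
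There is a constant $c_K$ such that
$\norm{K(z)v}\le c_K\norm z_W\norm v_{V^1}$ for all $z\in W$ and $v\in V^1$.
\end{lem}

\begin{proof}
We have
$\norm{(z\cdot\nabla)v+(v\cdot\nabla)z}\le
\norm z_{L^\infty}\norm{\nabla v}+\norm v_{L^6}\norm{\nabla z}_{L^3}$.
Now use the Sobolev embeddings $W\hookrightarrow L^\infty$,
$H^1\hookrightarrow L^6$, and $H^{1/2}\hookrightarrow L^3$.
\end{proof}

The hypothesis of the theorem is the uniform detectability of
\cite[Ass.~6.4]{Hei19}.

\begin{ass}\label{ass-L}
There are $L\in\cL(\mathbb C^k,V^0)$ and $c_S,\omega,\varepsilon>0$ such that,
whenever $\norm\dv_W<\varepsilon$, the operator $A+\dA+LC$ generates a
$C_0$-semigroup $S_\delta$ with $\norm{S_\delta(t)}\le c_Se^{-\omega t}$ for all
$t\ge0$.
\end{ass}

\begin{thm}[cp.\ {\cite[Thm.~6.6]{Hei19}}]\label{thm-main}
Let the Oseen system \eqref{eq-sys} satisfy Assumption~\ref{ass-L} and let
$G=M^{-1}N$ be its factorization \eqref{eq-factors}. For
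$\norm\dv_W<\varepsilon$, the transfer function of $(A+\dA,B,C)$ factors as
\[
G_\delta=[M+\dM]^{-1}[N+\dN]
\]
with $\dN,\dM\in\MA$, and
\[
\norm\dN_{\Hinf}\to0\quad\text{and}\quad\norm\dM_{\Hinf}\to0
\qquad\text{as }\norm\dv_W\to0.
\]
If $N$ and $M$ are coprime, as is the case if $(A,B)$ is stabilizable, then so
are $N+\dN$ and $M+\dM$ for all sufficiently small $\dv$.
\end{thm}

\begin{proof}
Let $R_\delta(s)=(sI-A-\dA-LC)^{-1}$. Lemma~\ref{lem-cpf}, applied to $A+\dA$,
gives the factorization with
\begin{equation}\label{eq-dndm}
\dN=C(R_\delta-R)B,\qquad \dM=C(R_\delta-R)L.
\end{equation}
As Laplace transforms of the semigroups in Assumption~\ref{ass-L}, both
$R_\delta(s)$ and $R(s)$ have norm at most $\kappa:=c_S/\omega$ for $\re s\ge0$.
The range of $R(0)$ is $D(A)\subset V^1$, so $R(0)\in\cL(V^0,V^1)$ by the closed
graph theorem. Thus $\norm{\dA R(0)}\to0$ as $\dv\to0$, by Lemma~\ref{lem-K}.

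Since $R_\delta(s)-R(s)=R_\delta(s)\dA R(s)$, and since $R(s)$ commutes with
$R(0)$,
\[
[R_\delta(s)-R(s)]\,R(0)=R_\delta(s)\,[\dA R(0)]\,R(s).
\]
For any $f,z\in V^0$, splitting $f$ into $f-R(0)z$ and $R(0)z$ therefore gives
\begin{equation}\label{eq-key}
\sup_{s\in\Czp}\norm{[R_\delta(s)-R(s)]f}
\le2\kappa\norm{f-R(0)z}+\kappa^2\norm{\dA R(0)}\,\norm z .
\end{equation}
The first term is made arbitrarily small by the choice of $z$, because $D(A)$,
the domain of a generator, is dense. For that $z$, the second term tends to zero
with $\dv$. So the left side tends to zero for every $f\in V^0$. Taking for $f$
the finitely many columns of $B$ and $L$ proves the convergence of
\eqref{eq-dndm}.

Finally, let $MX+NY=I$ with $X,Y\in\MA$. Then
\[
U:=[M+\dM]X+[N+\dN]Y=I+\dM X+\dN Y
\]
satisfies \eqref{eq-inv} for small $\dv$, and $XU^{-1}$, $YU^{-1}$ show that the
perturbed factors are coprime.
\end{proof}

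The proof is complete. The remaining remarks compare the result with
\cite{Hei19}.

\begin{rem}
The condition in the last sentence of Theorem~\ref{thm-main} is the case $\dv=0$
of its conclusion, so nothing is lost by imposing it. In \cite{Hei19},
stabilizability is mentioned in Remark~6.5 rather than in the theorem.
Detectability alone does not make the factors \eqref{eq-factors} coprime: if
$B=0$ and $Av=\lambda v$ with $v\ne0$ and $\re\lambda>0$, then
$R(\lambda)LCv=-v$, so that $Cv\neq0$ and $M(\lambda)Cv=0$, while $N=0$.
For a stabilizable system we may decrease $\varepsilon$ in
Assumption~\ref{ass-L} and have coprimeness for all admitted $\dv$. Without
decreasing it, Lemma~\ref{lem-cpf} gives coprimeness whenever $(A+\dA,B)$ is
stabilizable.
\end{rem}

\begin{rem}
Our $\dN$ and $\dM$ are the same differences of left factors as in
\cite[Thm.~4.3]{Hei19}. Equation (12) there writes $R_\delta-R$ as
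$\dA RR_\delta$, whereas for operators that do not commute the order is
$R_\delta\dA R$. Also, \cite[Thm.~6.6]{Hei19} displays these left factors as a
right fraction, which we read as a misprint.

For stabilizable $(A,B)$, convergent right coprime factors exist too. By the
doubly coprime factorization \cite[Thm.~7.3.8]{CurZ95}, $[-N~~M]$ is the lower
block row of a matrix $P$ that is invertible in $\MA$. Add $[-\dN~~\dM]$ to this
row to get $P_\delta$. By Theorem~\ref{thm-main} and \eqref{eq-inv}, $P_\delta$
is invertible in $\MA$ for small $\dv$, and $P_\delta^{-1}\to P^{-1}$ in
$\Hinf$. Let $M^r_\delta$ and $N^r_\delta$ be the upper and lower block of the
first block column of $P_\delta^{-1}$. Then $P_\delta P_\delta^{-1}=I$ says that
they are right coprime and that $N^r_\delta=G_\delta M^r_\delta$. These two
facts make $M^r_\delta(s)$ injective wherever $G_\delta(s)$ is defined in
$\Czp$, so $G_\delta=N^r_\delta(M^r_\delta)^{-1}$.
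\end{rem}

\begin{rem}\label{rem-rate}
No rate is stated in \cite[Thm.~6.6]{Hei19}, but the estimates there are linear
in $\dv$. This rate is recovered with Korn's inequality
$\norm v_{V^1}^2\le c_1(a_\gamma(v,v)+\norm v^2)$. Let $v=R(s)f$ with
$\re s\ge0$. Testing $sv-Av-LCv=f$ with $v$ and taking real parts gives
\[
a_\gamma(v,v)\le
\bigl(\norm f+\norm{LC}\norm v+c_K\norm{v_\infty}_W\norm v_{V^1}\bigr)\norm v.
\]
With $\norm v\le\kappa\norm f$ and $\norm v\le\norm v_{V^1}$, we get
$\norm v_{V^1}^2\le c_2\norm f\norm v_{V^1}$ with $c_2$ independent of $s$ and
$f$. Hence $\norm{R_\delta(s)\dA R(s)}\le\kappa c_Kc_2\norm\dv_W$, and
\eqref{eq-dndm} gives
$\norm\dN_{\Hinf}+\norm\dM_{\Hinf}\le c_3\norm\dv_W$.
\end{rem}

\section{Conclusion}

For uniformly detectable Oseen systems with bounded input and output operators,
the convergence of the factors comes down to inequality \eqref{eq-key}. The
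unbounded perturbation is absorbed by the resolvent at the single point $s=0$,
and all other frequencies are covered by the assumed stability bound. The
parabolic nature of the equations entered only for the rate in
Remark~\ref{rem-rate}.

The space dimension was used only through the embeddings in Lemma~\ref{lem-K},
which also hold on bounded Lipschitz domains in $\mathbb R^3$. Thus, under
Assumption~\ref{ass-L} and with bounded $B$ and $C$, Theorem~\ref{thm-main}
carries over to three dimensions with the same regularity
$H^{3/2+\varepsilon_0}$ of the linearization point. Dirichlet control, for which
$B$ is unbounded, is not covered.

\end{document}
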